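# Individual Representation in Spatial Committee Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual representation (IR) asks that every member of a cohesive group of voters approves her proportional share of a committee. In general it cannot even be approximated, and the known positive results are confined to one-dimensional preferences. We determine what is achievable in any fixed dimension $d$ if a small fraction of the voters may be left out. Suppose that the voters have bounded density on a cube and that each candidate is approved by the voters in an arbitrary ball. Then every EJR+ committee gives all but an $O(\alpha^{-2/(d+1)})$ fraction of the voters a $1/\alpha$ share of their entitlement, rounded down. For $d\ge2$, a greedy rule that reads only the ballots reduces this fraction to $O(\alpha^{-2/(d-1)})$. Neither bound depends on the committee size $k$ or on the number of candidates. Up to constant factors, the first is optimal among EJR committees and the second among all committees. We also give tight bounds for fat convex regions, and show that a class of convex bodies closed under translation and scaling admits such a guarantee if and only if its aspect ratios are bounded. For uniform voters and arbitrary convex regions in the plane, the worst-case fraction of entitled voters who can be given even one representative is $(\log k)^{-1+o(1)}$.

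## 1 Introduction

In an approval-based committee election, each voter names the candidates she finds acceptable, and $k$ candidates are chosen (Lackner and Skowron, 2023). A standard goal is proportionality: if $\ell n/k$ of the $n$ voters agree on $\ell$ candidates, then they deserve $\ell$ seats. The established axioms address this promise to the group. Extended justified representation (EJR; Aziz et al., 2017) and its strengthening EJR+ (Brill and Peters, 2023) are content if one member approves $\ell$ winners, and the proportionality degree (Skowron, 2021) concerns the group's average.

Brill, Israel, Micha, and Peters (2022) proposed *individual representation* (IR), which makes the promise to every member. They showed that IR admits no non-trivial approximation in general, not even on candidate interval profiles. On voter interval (VI) profiles, a tailor-made algorithm achieves a constant-factor approximation that the common voting rules fail to match. In their experiments, however, Proportional Approval Voting (PAV) and the Method of Equal Shares (MES) often return IR committees. They asked for intuitive rules that approximate IR when this is possible.

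To our knowledge, all known approximation guarantees for IR concern VI or its subdomains. This excludes the usual spatial models, in which voters and candidates have positions on several issues (Godziszewski et al., 2021; Springham et al., 2026). It also leaves open *how many* voters must go short, and whether the established rules offer individuals anything.

In this paper, we answer these questions for spatial elections in every fixed dimension $d$. Each candidate is approved by the voters in a convex region. We assume that the voters have bounded density, but the number, positions, and sizes of the regions may be chosen adversarially. Finite electorates sampled from bounded densities are covered, with an additive error of $O((k\log n/n)^{1/d})$. Call a voter *$\alpha$-underrepresented* if she gets less than a $1/\alpha$ share of her entitlement, rounded down.

We show that, for regions that are not thin, the group axiom EJR+ already implies approximate IR for almost all voters. This applies in particular to PAV and MES. For $d\ge2$, a simple greedy rule does strictly better and is optimal. All exponents are tight (Table 1). Thin regions behave in the opposite way. In every class of shapes that is closed under translation and scaling and has unbounded aspect ratio, almost all voters can be underrepresented under every committee. For general convex regions in the plane, a Kakeya-type construction even leaves almost all voters without any representative.

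| Approval regions | EJR+ committees | Best committee |
|---|---|---|
| intervals (all VI profiles) | $\Theta(\alpha^{-1})$ | $0$ for $\alpha>4$ (Brill et al., 2022) |
| balls, $d\ge2$ | $\Theta(\alpha^{-2/(d+1)})$ | $\Theta(\alpha^{-2/(d-1)})$ |
| $\kappa$-fat sets, $d\ge2$, $\kappa\ge2\sqrt d$ | $\Theta(\alpha^{-1/d})$ | $\Theta(\alpha^{-1/(d-1)})$ |
| shape classes of unbounded aspect ratio | $1$ | $1$ |

*Table 1: Worst-case fraction (supremum over elections) of $\alpha$-underrepresented voters, for voters of bounded density on the unit cube. The lower bounds in the middle column hold for every EJR committee.*

Individual guarantees have also been studied in clustering (Jung et al., 2020; Kellerhals and Peters, 2024). There, one relaxes the distance to a representative. Here, a voter is represented only by candidates she approves.

Our tools are related to *Solyanik estimates* in harmonic analysis, which bound how much of a union of regions can be occupied by a set that is sparse in each region. The exponent $1/d$ appears there for cubes and axis-parallel boxes (Solyanik, 1993). The exponent $2/(d+1)$ for balls was conjectured by Hagelstein and Parissis (2013) and proved by Mukherjee (2026). Such an estimate corresponds to a single level of entitlement. For IR we must treat all levels at once, with each candidate available only once. The difference matters: boxes satisfy a Solyanik estimate, but fall into the last row of Table 1.

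## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, $B(x,r)$ for a closed Euclidean ball, and $\operatorname{vol}$ for Lebesgue measure.

A *spatial election* consists of an *electorate* $\mu$, which is a probability measure on $\mathbb R^d$, a finite set $C$ of candidates, and a committee size $k\le|C|$. The voters are the points in the support of $\mu$, and a set $V$ of voters has *mass* $\mu(V)$. In a finite electorate, each of the $n$ voters contributes mass $1/n$.

Each candidate $c$ has a closed convex *region* $R_c\subseteq\mathbb R^d$. Candidates with the same region are called *copies*. Voter $x$ approves $A_x=\{c: x\in R_c\}$, and we put $u_W(x)=|A_x\cap W|$ for $W\subseteq C$. A *committee* is a set of $k$ candidates. A group of voters is *$\ell$-cohesive* if it has mass at least $\ell/k$ and its members approve at least $\ell$ common candidates.

**Definition 1.** A committee $W$ provides

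- *EJR* if, for every integer $\ell\ge1$, every $\ell$-cohesive group contains a voter $x$ with $u_W(x)\ge\ell$;
- *EJR+* if $\mu\{x\in R_c: u_W(x)<\ell\}<\ell/k$ for every $c\notin W$ and every integer $\ell\ge1$.

EJR+ implies EJR and is satisfied by PAV and MES (Brill and Peters, 2023). Following Brill et al. (2022), the *entitlement* of voter $x$ is
$$f(x)=\max\Big\{|S| : S\subseteq A_x,\ \mu\Big(\bigcap_{c\in S}R_c\Big)\ge |S|/k\Big\}.$$
A committee provides *IR* if $u_W(x)\ge f(x)$ for all voters, and *$(\alpha,\beta)$-IR* if $\alpha u_W(x)+\beta\ge f(x)$ for all voters.

Our positive results need one assumption on the voters and one on the candidates.

**Definition 2 (Smoothness).** Let $D\ge1$ and $\delta\ge0$. A voter $x$ is *regular* if $x\in[0,1]^d$ and every closed axis-parallel cube that contains $x$ and has side $s\ge\delta$ has mass at most $Ds^d$. The electorate is *$(D,\delta)$-smooth* if all voters are regular.

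An electorate on $[0,1]^d$ with density at most $D$ is $(D,0)$-smooth. The parameter $\delta$ accommodates finite electorates.

**Observation 1.** *Draw $n\ge20$ voters independently from possibly different distributions on $[0,1]^d$ with densities at most $D$. With probability at least $1-1/n$, the electorate is $(2\cdot3^dD,\delta)$-smooth for some $\delta=O((\log n/n)^{1/d})$.*

*Proof.* Let $1/\delta=\lfloor (n/(6\ln n))^{1/d}\rfloor$, and divide the cube into at most $n$ cells of side $\delta$. By the Chernoff bound, a given cell receives more than $2Dn\delta^d$ voters with probability at most $\exp(-Dn\delta^d/3)\le n^{-2}$. A cube of side $s\ge\delta$ meets at most $(3s/\delta)^d$ cells. ∎

This event does not involve the candidates, so they may be placed after the voters have been drawn.

**Definition 3 (Fatness).** Let $\kappa\ge 1$. A region $R$ is *$\kappa$-fat* if, for all $x\in R$ and $0<r\le\operatorname{diam}R$, the set $R\cap B(x,r)$ contains a ball of radius $r/\kappa$.

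The *aspect ratio* of a convex body is its diameter divided by its inradius. A body of aspect ratio at most $\kappa$ is $\kappa$-fat, as one sees by shrinking it towards $x$. Thus balls are $2$-fat and cubes are $2\sqrt d$-fat.

**Example 1.** In a *voter interval* profile (Elkind and Lackner, 2015), the voters can be ordered so that the supporters of each candidate are consecutive. Spread voter $i$ uniformly over $((i-1)/n,\,i/n)$. This gives a $(1,0)$-smooth election with $d=1$ whose regions are balls. It has the same entitlements and the same EJR+ committees.

**Example 2.** Suppose that a voter with position $z\in\mathbb R^{d-1}$ and radius $r$ approves a candidate with position $z_c$ and radius $r_c$ if $|z-z_c|\le r+r_c$. Regard the voter as the point $(z,r)\in\mathbb R^d$. Then every region is a cone of half-angle $45^\circ$, which is $3$-fat. The case $d=2$, $r_c=0$ gives the candidate interval domain.

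Throughout, we put
$$\gamma=\begin{cases}(d-1)/2&\text{in the \emph{ball case}, where all regions are balls},\\ d-1&\text{in the \emph{fat case}, where all regions are }\kappa\text{-fat}.\end{cases}$$
In the ball case we take $\kappa=2$. Constants hidden in asymptotic notation depend only on $d$, $D$, and $\kappa$.

Our negative results are stated for the *uniform electorate* on $[0,1]^d$. Their proofs use the volumes of finitely many sets with null boundaries, and they leave slack. They therefore also hold for the finite electorate formed by a sufficiently fine grid.

## 3 Individual Representation for Almost All Voters

We measure the failure of IR by the mass of the voters who go short.

**Definition 4 (Underrepresentation).** Let $\alpha\ge1$. Voter $x$ is *$\alpha$-underrepresented* by $W$ if $u_W(x)<\lfloor f(x)/\alpha\rfloor$, or equivalently, if $\alpha(u_W(x)+1)\le f(x)$.

A voter who is not $\alpha$-underrepresented meets the condition of $(\alpha,\alpha)$-IR. A voter who is violates the condition of $(\alpha',\beta)$-IR for all $\alpha'\le\alpha$ and $\beta<\alpha$.

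Once exceptions are allowed, the standard swap argument for PAV (Aziz et al., 2017; Peters and Skowron, 2020) shows that PAV approximates IR whenever any committee does. Recall that PAV maximizes $\sum_x\sum_{j=1}^{u_W(x)}1/j$.

**Observation 2.** *Consider any finite approval profile in which some committee $W^*$ leaves at most an $\varepsilon$ fraction of the voters $\alpha$-underrepresented. For every integer $t\ge1$, every PAV committee $W$ leaves at most an $\varepsilon+2/t$ fraction $t\alpha$-underrepresented.*

*Proof.* Let $c\notin W$. The marginal contributions of the members of $W\cup\{c\}$ to its PAV score sum to at most $n$, and by optimality that of $c$ is the smallest. Hence $\sum_{x:\,c\in A_x}1/(u_W(x)+1)\le n/k$. Summing over $c\in W^*\setminus W$, and adding at most $n$ for $W^*\cap W$, gives $\sum_x u_{W^*}(x)/(u_W(x)+1)\le2n$. A voter who is $t\alpha$-underrepresented by $W$, but not $\alpha$-underrepresented by $W^*$, contributes at least $t$ to this sum. ∎

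The real question is therefore whether good committees exist, and how good they are. Without smoothness, they need not exist even for discs in the plane. Put mass $\varepsilon$ at the origin, and divide the rest equally among $T$ points of the unit circle. For each of these points, take $k$ copies of the disc whose diameter joins it to the origin. Every voter on the circle has entitlement at least $\lfloor\varepsilon k\rfloor$ and approves only her own disc. For large $k$, all but $2\alpha/\varepsilon$ of the $T$ points are thus $\alpha$-underrepresented. This is essentially the counterexample of Brill et al. (2022).

### 3.1 Relation to EJR+

With smoothness, EJR+ suffices.

**Theorem 3.** *Consider a $(D,\delta)$-smooth election in the ball case or the fat case. For every EJR+ committee and every $\alpha\ge1$, the $\alpha$-underrepresented voters have mass*
$$O\big(\alpha^{-1/(\gamma+1)}+\delta k^{1/d}\big).$$

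EJR+ says that poorly represented voters are sparse in each unelected region. A union bound does not help, because there may be arbitrarily many regions, of very different sizes. We overcome this in two steps. Within one cube, a few large regions cover almost as much as all large regions (Lemma 4). And the cubes that we need to examine have bounded total volume, even when all scales are counted together (Lemma 5).

**Lemma 4.** *Let $Q$ be a cube of side $s$, let $0<\eta\le1$, and let $\mathcal R$ be a finite family of balls, or of $\kappa$-fat regions, of diameter at least $s$. There is a subfamily $\mathcal R'$ of size $O(\eta^{-\gamma})$ such that $(Q\cap\bigcup\mathcal R)\setminus\bigcup\mathcal R'$ can be covered by $O(\eta^{1-d})$ axis-parallel cubes of side $\eta s$.*

For balls, this is a relative of the approximation theorems of Dudley (1974) and Bronshtein and Ivanov (1975), and of the covering theorem of Mukherjee (2026), which have the same exponent. We give a direct proof in Appendix A.1.

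For the second step, let $L(s)=kDs^d$. This is the number of seats that a cube of side $s$ deserves at density $D$. The *scale* $\sigma(x)$ of a point $x\in[0,1]^d$ is the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that at least $L(s)$ candidates in $A_x$ have regions of diameter at least $s$. It is undefined if there is no such $s$. A closed dyadic subcube of $[0,1]^d$ of side $s$ is *active* if it contains a point of scale $s$.

**Lemma 5.** *If all regions are $\kappa$-fat, then the volumes of the active cubes sum to $O(1)$.*

*Proof.* Let $Q$ be active with side $s$, and fix $x_Q\in Q$ with $\sigma(x_Q)=s$. At least $L(s)$ regions of diameter at least $s$ contain $x_Q$, counting copies. Each of them contains a ball of radius $s/\kappa$ inside $B(x_Q,s)$.

The ball $B(x_Q,s)$ has an $s/(2\kappa)$-net of size $M=O(1)$. By the pigeonhole principle, there is a net point $y_Q$ such that at least $L(s)/M$ of these regions contain $B(y_Q,s/(2\kappa))$. Put $B_Q=B(y_Q,s/(4\kappa))$.

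Fix a constant $\theta>0$ with $\theta\le1/(8\kappa)$ and $(2\theta)^d\le1/M$. Suppose that $B_Q$ meets $B_{Q'}$, where $Q'$ is active with side $s'\le\theta s$. Then
$$|x_{Q'}-y_Q|\le s'+\frac{s'}{4\kappa}+\frac{s}{4\kappa}\le\frac{s}{2\kappa}.$$
So $x_{Q'}$ lies in at least $L(s)/M\ge L(2s')$ regions of diameter at least $s\ge2s'$. This contradicts $\sigma(x_{Q'})=s'$.

Hence the balls $B_Q$ containing a given point come from only $O(1)$ different side lengths. Each side length contributes $O(1)$ of them, since $B_Q$ lies within distance $2s$ of $Q$. All these balls lie in $[-2,3]^d$, and $\operatorname{vol}Q=O(\operatorname{vol}B_Q)$. The lemma follows. ∎

Entitlements are NP-hard to compute (Brill et al., 2022), so we work with an upper bound that is easy to compute. Let $h(x)$ be the largest integer $\ell\ge0$ such that at least $\ell$ candidates $c\in A_x$ have $\mu(R_c)\ge\ell/k$. Clearly $f(x)\le h(x)\le k$. The next lemma underlies both of our upper bounds.

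**Lemma 6.** *Assume the ball case or the fat case. Let $W\subseteq C$ and $\lambda\ge0$, and let $V$ be a measurable set of regular voters with $u_W<h$ on $V$. Suppose that*
$$\mu\{x\in V\cap R_c: h(x)\le\ell\}\le\lambda\ell/k\qquad\text{for all }c\notin W\text{ and all real }\ell>0.\tag{1}$$
*Then $\mu(V)=O(\lambda^{1/(\gamma+1)}+\delta k^{1/d})$.*

*Proof.* Let $s_0$ be the largest power of two with $L(s_0)<1$. Then $(kD)^{-1/d}/2\le s_0<1$. Put
$$\eta=\lambda^{1/(\gamma+1)}+\delta/s_0.$$
It suffices to show that $\mu(V)=O(\eta)$. We may assume $\lambda>0$ and $\eta\le1$. In particular, $\delta\le\eta s_0\le s_0$.

Let $x\in V$, so that $h(x)\ge1$. We first note:

$(*)$ If $s\ge s_0$ and $L(s)<h(x)$, then at least $h(x)$ candidates in $A_x$ have regions of diameter at least $s$.

Indeed, a region that contains $x$ and has diameter less than $s$ lies in an axis-parallel cube of side $s$. Since $x$ is regular, its mass is at most $Ds^d<h(x)/k$. So it is not among the regions witnessing $h(x)$.

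This has three consequences.

1. The scale $\sigma(x)$ is defined and at least $s_0$. This is $(*)$ with $s=s_0$.
2. We have $h(x)\le L(2\sigma(x))$. If $\sigma(x)=1$, this follows from $h(x)\le k$. If $\sigma(x)<1$ and the inequality failed, then $(*)$ with $s=2\sigma(x)$ would contradict the maximality of $\sigma(x)$.
3. Voter $x$ lies in the region of a candidate outside $W$ that has diameter at least $\sigma(x)$. Indeed, at least $h(x)>u_W(x)$ candidates in $A_x$ have such a diameter. This holds by the definition of $\sigma(x)$ if $L(\sigma(x))\ge h(x)$, and by $(*)$ otherwise.

For an active cube $Q$ of side $s$, let $V_Q=\{x\in V\cap Q:\sigma(x)=s\}$. By item 1, these sets cover $V$, and only cubes with $s\ge s_0$ matter. By item 3, $V_Q$ is covered by the regions of diameter at least $s$ that belong to candidates outside $W$. Apply Lemma 4 to these regions.

By item 2 and (1), each of the $O(\eta^{-\gamma})$ selected regions contains a part of $V_Q$ of mass at most $\lambda L(2s)/k=O(\lambda s^d)$. Each of the $O(\eta^{1-d})$ small cubes has side $\eta s\ge\delta$. If it meets $V_Q$, it contains a regular voter and so has mass at most $D(\eta s)^d$. As $\lambda\le\eta^{\gamma+1}$, we obtain
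$$\mu(V_Q)=O(\eta^{-\gamma}\lambda+\eta)\,s^d=O(\eta)\operatorname{vol}Q.$$
Summing over the active cubes and using Lemma 5 completes the proof. ∎

*Proof of Theorem 3.* Let $W$ provide EJR+, and let $V$ be the set of regular voters with $u_W(x)<\lfloor h(x)/\alpha\rfloor$. Since $f\le h$, it contains every regular voter who is $\alpha$-underrepresented.

For $c\notin W$ and $\ell>0$, the set in (1) is contained in $\{x\in R_c:u_W(x)<\lfloor\ell/\alpha\rfloor\}$. The latter is empty if $\ell<\alpha$, and otherwise has mass less than $\ell/(\alpha k)$ by EJR+. So Lemma 6 applies with $\lambda=1/\alpha$. ∎

The proof bounds the mass of the regular underrepresented voters in *any* electorate. This lets us drop the bounds on the density and on the support.

**Corollary 7.** *Let $\mu$ be an electorate on $\mathbb R^d$ that has a density. For all $\kappa\ge1$ and $\varepsilon>0$, there is an $\alpha$ with the following property. For every $k$ and every set of candidates with $\kappa$-fat regions, every EJR+ committee leaves a mass of at most $\varepsilon$ $\alpha$-underrepresented.*

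*Proof.* Translate and rescale so that $[0,1]^d$ has mass at least $1-\varepsilon/3$. By the Hardy–Littlewood maximal theorem, the supremum of $\mu(Q)/\operatorname{vol}Q$ over the cubes $Q$ containing $x$ is finite for almost every $x$. So for $\delta=0$ and large $D$, the irregular voters have mass at most $2\varepsilon/3$. Now choose $\alpha$ so that the bound for the regular voters is at most $\varepsilon/3$. ∎

### 3.2 An Optimal Greedy Rule

We can do better by aiming at individuals directly. Algorithm 1 gives every voter a target. In each round, a voter who has not reached her target votes with weight inversely proportional to it. The rule needs no positions and does not know $d$, $D$, or $\kappa$. On finite profiles, it runs in polynomial time.

> **Algorithm 1** (Greedy rule with parameter $\alpha$)
>
> 1. Set $g(x)\leftarrow\lfloor h(x)/\alpha\rfloor$ for every voter $x$, and $W\leftarrow\emptyset$.
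> 2. Repeat $k$ times:
>    - Set $V\leftarrow\{x: u_W(x)<g(x)\}$.
>    - Add to $W$ a candidate $c\notin W$ maximizing the score $\int_{V\cap R_c}g^{-1}\,d\mu$.
> 3. Return $W$.

**Theorem 8.** *Let $d\ge2$ and $\alpha\ge1$, and consider a $(D,\delta)$-smooth election in the ball case or the fat case. Under the committee returned by Algorithm 1, the $\alpha$-underrepresented voters have mass*
$$O\big(\alpha^{-1/\gamma}+\delta k^{1/d}\big).$$

*Proof.* Let $W_t$ be the set of candidates chosen in the first $t$ rounds, and let $V_t=\{x:u_{W_t}(x)<g(x)\}$. Let $p_t$ be the winning score in round $t+1$. Since $f\le h$, it suffices to bound $v=\mu(V_k)$.

A voter $x\in V_t$ with $h(x)\le\ell$ has weight at least $\alpha/\ell$. So $W_t$ and $V_t$ satisfy (1) with $\lambda=kp_t/\alpha$. By Lemma 6, there is a constant $M$ such that
$$\mu(V_t)\le M\big((kp_t/\alpha)^{1/(\gamma+1)}+\delta k^{1/d}\big)\qquad\text{for }0\le t<k.$$
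If $v\le2M\delta k^{1/d}$, we are done. Otherwise $v>0$, and since $\mu(V_t)\ge v$, we get
$$\frac{\alpha}{k}\le(2M)^{\gamma+1}\frac{p_t}{\mu(V_t)^{\gamma+1}}.\tag{2}$$

Consider the total deficit $\Delta_t=\int_{V_t}(1-u_{W_t}/g)\,d\mu\in[0,1]$. We have $p_t=\Delta_t-\Delta_{t+1}$ and $\mu(V_t)\ge\max(\Delta_t,v)$. Therefore
$$\frac{p_t}{\mu(V_t)^{\gamma+1}}\le\int_{\Delta_{t+1}}^{\Delta_t}\frac{dz}{\max(z,v)^{\gamma+1}}.$$
Summing (2) over the $k$ rounds, and using $\gamma>0$, gives
$$\alpha\le(2M)^{\gamma+1}\int_0^1\frac{dz}{\max(z,v)^{\gamma+1}}\le(2M)^{\gamma+1}\Big(1+\frac1\gamma\Big)v^{-\gamma}.$$
Hence $v=O(\alpha^{-1/\gamma})$. ∎

For discs in the plane and $\delta=0$, this improves the bound from $O(\alpha^{-2/3})$ to $O(\alpha^{-2})$.

### 3.3 Lower Bounds

Both exponents are optimal. In particular, the gap between them is a real cost of group representation, which no choice among the EJR committees avoids.

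**Theorem 9.** *Consider the ball case, or the fat case with $\kappa\ge2\sqrt d$. For every $\alpha\ge1$ and all sufficiently large $k$, the following hold for the uniform electorate.*

*(a) If $d\ge2$, there is an election in which every committee leaves a mass of $\Omega(\alpha^{-1/\gamma})$ $\alpha$-underrepresented.*

*(b) If $d\ge1$, there is an election in which every EJR committee leaves a mass of $\Omega(\alpha^{-1/(\gamma+1)})$ $\alpha$-underrepresented.*

We use many regions that protrude slightly from a ball. Hagelstein and Parissis (2013) use protruding caps and corners in a similar way. The following lemma is proved in Appendix A.2.

**Lemma 10.** *For all sufficiently small $\eta>0$, there are $T=\Omega(\eta^{-\gamma})$ sets $P_1,\dots,P_T\subseteq B(0,1+\eta)$, balls in the ball case and cubes in the fat case, with these properties:*

1. *They all have the same volume $a=\Omega(1)$.*
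2. *The sets $P_j\setminus B(0,1)$ are pairwise disjoint and have the same volume $\tau=\Omega(\eta^{\gamma+1})$.*
3. *Every point lies in at most $T/2$ of the sets $P_j$.*

We call this configuration a *flower*, the sets $P_j$ its *petals*, and the sets $P_j\setminus B(0,1)$ their *tips*. Note that $T\tau=\Omega(\eta)$, and that a point of a tip lies in no other petal.

*Proof of Theorem 9.* (a) Place one flower, scaled by $1/4$, at the centre of the cube, and take $k$ copies of each petal. Put $a'=4^{-d}a$. Every voter in a tip has entitlement at least $\lfloor a'k\rfloor$. For large $k$, she is $\alpha$-underrepresented unless her petal holds at least $a'k/(2\alpha)$ seats. At most $2\alpha/a'$ petals can hold that many.

Let $\eta$ be a sufficiently small constant multiple of $\alpha^{-1/\gamma}$, so that $T\ge4\alpha/a'$. Then at least half of the tips are underrepresented. Their mass is $\Omega(T\tau)=\Omega(\eta)$.

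(b) By the Vitali covering theorem, the cube contains finitely many disjoint closed balls of total volume at least $1-\eta$. Write their radii as $(1+\eta)s_i$. Put a flower scaled by $s_i$ into the $i$th ball, and let $B_i$ be its inner ball, of radius $s_i$. Take $k$ copies of every petal and of every $B_i$. Then
$$\sum_i\operatorname{vol}B_i\ge(1-\eta)(1+\eta)^{-d}\ge1-(d+1)\eta .$$
In particular, $\sum_i s_i^d=\Omega(1)$.

Let $W$ provide EJR. Then each $B_i$ contains a voter $x_i$ who approves at least $\lfloor k\operatorname{vol}B_i\rfloor$ members of $W$. Different voters $x_i$ approve disjoint sets of candidates. Call a petal *remote* if it contains no $x_i$. For large $k$, the number of seats held by all remote petals together is at most
$$k-\sum_i\lfloor k\operatorname{vol}B_i\rfloor\le(d+2)\eta k.$$

At least half of the petals of each flower are remote. So the tips of the remote petals have total mass $\Omega(T\tau)$.

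A tip in flower $i$ has mass $\tau s_i^d$. For large $k$, its voters are $\alpha$-underrepresented unless its petal holds at least $as_i^dk/(2\alpha)$ seats. The remote tips that escape underrepresentation therefore have total mass at most
$$\frac{2\alpha\tau}{ak}\,(d+2)\eta k=O(\alpha\eta\tau).$$

Let $\eta=\theta\alpha^{-1/(\gamma+1)}$ for a constant $\theta>0$. Then $\alpha\eta=\theta^{\gamma+1}\eta^{-\gamma}=O(\theta^{\gamma+1}T)$. For small $\theta$, at least half of the mass of the remote tips is thus underrepresented. This mass is $\Omega(T\tau)=\Omega(\eta)$. ∎

Part (a) shows that for $d\ge2$, exceptions cannot be avoided. For $d=1$ they can, by the algorithm of Brill et al. (2022). Part (b) explains why the proportional rules they examined cannot match that algorithm if they satisfy EJR.

**Corollary 11.** *On every VI profile, every EJR+ committee leaves an $O(1/\alpha)$ fraction of the voters $\alpha$-underrepresented. On the other hand, for all $\alpha$ and $\beta$ there is a VI instance in which no EJR committee provides $(\alpha,\beta)$-IR.*

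*Proof.* The first claim follows from Theorem 3 and Example 1. For the second, apply Theorem 9(b) with $d=1$ and parameter $\alpha+\beta$, on a sufficiently fine grid of voters. ∎

## 4 Thin Approval Regions

We now ask whether fatness can be weakened. Thin regions arise naturally, for example when a candidate takes a precise stand on one issue and a vague stand on another.

### 4.1 A Dichotomy for Shapes

**Definition 5 (Shape class).** A *shape class* is a family of compact convex subsets of $\mathbb R^d$ with nonempty interior that is closed under translation and positive scaling.

**Theorem 12.** *Let $\mathcal S$ be a shape class, and consider elections with the uniform electorate and regions from $\mathcal S$.*

*(a) Suppose that the aspect ratios in $\mathcal S$ are bounded. Then for every $\varepsilon>0$ there is an $\alpha$ such that, in every election, every EJR+ committee leaves a mass of at most $\varepsilon$ $\alpha$-underrepresented.*

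*(b) Otherwise, for every $\varepsilon>0$ and every $\alpha\ge1$, there is an election in which every committee leaves a mass of at least $1-\varepsilon$ $\alpha$-underrepresented.*

For part (b), we cut the cube into slabs whose entitlements decrease rapidly from left to right. Each region lies mostly among voters who are entitled to far more than it can justify.

*Proof.* Part (a) follows from Theorem 3.

For (b), fix a small $\rho>0$ and a large integer $J$. By John's ellipsoid theorem, a convex body of diameter $\rho$ and inradius $r$ has volume $O(r\rho^{d-1})$. So $\mathcal S$ contains bodies of diameter $\rho$ and arbitrarily small volume. Each has width at least $\rho/\sqrt d$ along some coordinate axis. Passing to a subsequence, we may assume that this is always the first axis. Choose such bodies $K_1,\dots,K_J$ whose volumes satisfy $v_{j+1}\le v_j/J$.

For $j\in[J]$, let
$$X_j=\Big\{x\in[\rho,1-\rho]^d:\ \frac{j-1}{J}\le x_1\le\frac{j-\rho}{J}\Big\}.$$
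The union $X$ of these sets has volume at least $1-(2d+1)\rho$.

Every $x\in X_j$ lies in the interior of a translate of $K_j$ that is contained in $\{y\in[0,1]^d:y_1<j/J\}$. To see this, take an interior point of $K_j$ whose first coordinate is almost maximal, and move it to $x$. By compactness, finitely many such translates cover $X_j$. We call them the regions of *level* $j$, and take $k$ copies of each. For large $k$, we have $f\ge kv_j/2\ge\alpha$ on $X_j$.

Let $R$ be a region of level $j$. We bound $\int_{R\cap X}1/f$ in three parts.

- $R$ does not meet $X_i$ for $i>j$.
- On the sets $X_i$ with $i<j$, we have $f\ge kJv_j/2$. Together they contribute at most $2/(kJ)$.
- Consider a section of $R$ orthogonal to the first axis. The two cones joining it to a leftmost and a rightmost point of $R$ lie in $R$. So the section has $(d-1)$-dimensional volume at most $d^{3/2}v_j/\rho$. Hence $\operatorname{vol}(R\cap X_j)\le d^{3/2}v_j/(\rho J)$, and $X_j$ contributes at most $2d^{3/2}/(\rho Jk)$.

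Summing over the $k$ members of any committee $W$ gives
$$\int_X\frac{u_W}{f}\le\frac{4d^{3/2}}{\rho J}.$$
A voter in $X$ who is not $\alpha$-underrepresented has $u_W\ge\lfloor f/\alpha\rfloor\ge f/(2\alpha)$. By Markov's inequality, the voters who are not $\alpha$-underrepresented have mass at most $8\alpha d^{3/2}/(\rho J)+(2d+1)\rho$. This is at most $\varepsilon$ if we first take $\rho$ small and then $J$ large. ∎

### 4.2 Semi-Strong JR in the Plane

The previous construction relies on many different entitlements. One might hope that the weaker demand of *semi-strong JR* (Aziz et al., 2017) can still be met for most voters. Call voter $x$ *entitled* if $f(x)\ge1$, and *covered* by $W$ if $u_W(x)\ge1$. Semi-strong JR asks that every entitled voter is covered. If thin regions may point in arbitrary directions, this hope fails as well, and we can determine by how much.

**Theorem 13.** *Consider elections with the uniform electorate on $[0,1]^2$ and arbitrary closed convex regions.*

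*(a) For $k\ge2$, every such election has a committee that covers an $\Omega(1/\log k)$ fraction of the entitled voters.*

*(b) For all large $k$, there is such an election in which at least half of the voters are entitled, and every committee covers a mass of $O((\log\log k)^3/\log k)$.*

*(c) For every $\varepsilon>0$ there is a $\theta>0$ such that the following holds for all large $k$. There is such an election in which a mass of at least $1-\varepsilon$ has entitlement at least $2^{\theta(\log k)^{1/3}}$, and every committee covers a mass of at most $\varepsilon$.*

For (a), we use a theorem of Strömberg (1978). Let $\mathcal M_k\varphi(x)$ be the supremum of the averages of $|\varphi|$ over the rectangles that contain $x$ and have a side in one of $k\ge2$ equally spaced directions. Then, for all $\varphi\in L^2(\mathbb R^2)$ and $t>0$,
$$\operatorname{vol}\{\mathcal M_k\varphi>t\}=O(\log k)\,\|\varphi\|_2^2/t^2.\tag{3}$$

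For (b) and (c), we need regions that cover almost the whole square, although each lies almost entirely in one small set. This is a quantitative form of the phenomenon discovered by Nikodym (1927). Our construction, given in Appendix A.3, nests at several length scales the binary formula that Keich (1999) uses for Kakeya sets.

**Lemma 14.** *Let $r\ge2$ and $q\ge16$ be integers, and let $0<A\le2^{-rq}$. There are finitely many parallelograms in $[0,1]^2$, and a finite union of polygons $F$, with these properties:*

1. *Each parallelogram has area at least $3A/2$.*
2. *The parallelograms cover the square except for area $O(1/q)$.*
3. *$F$ has area $O(r^2/q)$.*
4. *Each parallelogram has area $O(2^{-r}A)$ outside $F$.*

*Proof of Theorem 13.* (a) Intersect all regions with the square, and call a region *large* if its area is at least $1/k$. The entitled voters form the union $U$ of the large regions.

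We select greedily, as in Córdoba and Fefferman (1975). While seats remain and some large region has more than half of its area uncovered, elect it. Let $G\subseteq U$ be the set covered in this way. If all $k$ seats are used, then $\operatorname{vol}G\ge1/2$ and we are done. Otherwise, every large region $K$ has at least half of its area in $G$.

Such a region $K$ lies in a rectangle with sides $b=\operatorname{diam}K\le\sqrt2$ and $w\le b$, where $bw\le2\operatorname{vol}K$. Since $bw\ge1/k$, we have $w\ge b/(2k)$. So $K$ also lies in a rectangle of area $O(\operatorname{vol}K)$ that points in the nearest of $k$ equally spaced directions. Hence $\mathcal M_k\mathbf 1_G=\Omega(1)$ on $U$, and (3) gives $\operatorname{vol}U=O(\log k)\operatorname{vol}G$. The remaining seats can be filled arbitrarily.

(b), (c) Apply Lemma 14 with $A=\ell/k$ for an integer $\ell\ge1$, and take $k$ copies of each parallelogram. All voters except for a mass of $O(1/q)$ have entitlement at least $\ell$. Every committee covers a mass of at most
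$$\operatorname{vol}F+k\cdot O(2^{-r}A)=O\big(r^2/q+\ell2^{-r}\big).$$
In both parts we take $q=\lfloor\log_2(k/\ell)/r\rfloor$, so that $A\le2^{-rq}$.

For (b), take $\ell=1$ and $r=\lceil\log_2\log_2k\rceil$. For (c), take $r=\lfloor\theta'(\log_2k)^{1/3}\rfloor$ and $\ell=2^{\lfloor r/2\rfloor}$. The covered mass is then $O(\theta'^3+2^{-r/2})$, which is at most $\varepsilon$ for a small constant $\theta'$ and large $k$. ∎

## 5 Discussion

In spatial elections with smooth electorates and fat regions, the impossibility of approximate IR is confined to few voters, and we have determined how few. Established proportional rules reach almost all individuals, and for $d\ge2$ a simple greedy rule reaches more of them in the worst case than any EJR rule can. Among shape classes, bounded aspect ratio is exactly the condition under which such guarantees exist.

Our guarantees are asymptotic. We have not optimized the constants, which grow quickly with the dimension, and a voter whose entitlement is below $\alpha$ is promised nothing. It would be interesting to find the correct dependence on $d$, and on $n/k$ for small electorates. Another open problem is to extend Theorem 13(a) to higher dimensions, where the bound (3) would have to be replaced by an estimate of Kakeya type.

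## A Omitted Proofs

### A.1 Proof of Lemma 4

Rescale so that $s=1$, and put $\rho=1/(2\kappa)$. Take a $\rho$-net of the $1$-neighbourhood of $Q$. It has $O(1)$ points. For each net point $o$, define a family $\mathcal K_o$ as follows.

- In the fat case, $\mathcal K_o$ consists of the sets $R\cap B(o,1)$ with $R\in\mathcal R$ and $B(o,\rho)\subseteq R$.
- In the ball case, where $\rho=1/4$, it consists of all balls of radius $1/2$ that contain $B(o,\rho)$ and lie in a member of $\mathcal R$.

Every $x\in Q\cap R$ with $R\in\mathcal R$ lies in a member of some $\mathcal K_o$. In the fat case, $R\cap B(x,1)$ contains a ball of radius $2\rho$, and we take $o$ within distance $\rho$ of its centre. In the ball case, $x$ lies in a ball of radius $1/2$ inside $R$, and we choose $o$ in the same way.

It therefore suffices to treat each nonempty family $\mathcal K_o$ separately. Assume $o=0$ and let $U=\bigcup\mathcal K_0$, which is compact.

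Each $K\in\mathcal K_0$ is convex and satisfies $B(0,\rho)\subseteq K\subseteq B(0,1)$. Its radial function $\omega\mapsto\max\{t:t\omega\in K\}$ on the unit sphere thus takes values in $[\rho,1]$ and is $(1/\rho)$-Lipschitz. The same holds for unions of members of $\mathcal K_0$.

We claim that there are $O(\eta^{-\gamma})$ members of $\mathcal K_0$ whose union $U'$ satisfies
$$U\subseteq(1+O(\eta))\,U'.\tag{4}$$
Given (4), the set $U\setminus U'$ lies within distance $O(\eta)$ of the boundary of $U'$. This boundary is an $O(1)$-Lipschitz image of the sphere. So $U\setminus U'$ is covered by $O(\eta^{1-d})$ cubes of side $\eta$. Replacing each chosen set by a member of $\mathcal R$ that contains it then proves the lemma.

**Fat case.** Take an $\eta$-net of the sphere of size $O(\eta^{1-d})$. For each of its points, choose a member of $\mathcal K_0$ whose radial function is largest there. By the Lipschitz bound, the radial functions of $U$ and $U'$ differ by $O(\eta)$ everywhere. This gives (4).

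**Ball case.** Call $(z,w)$ a *contact pair* if $z\in\partial U$ and $w$ is the centre of a member of $\mathcal K_0$ containing $z$. No point of $\partial U$ is interior to a member of $\mathcal K_0$. So any two contact pairs satisfy $|z-w|=|z'-w'|=1/2$ and $|z-w'|,|z'-w|\ge1/2$. Expanding the squares gives
$$2\langle z-z',w-w'\rangle=\Big(|z-w'|^2-\tfrac14\Big)+\Big(|z'-w|^2-\tfrac14\Big),\tag{5}$$
and both terms on the right are nonnegative.

Choose a maximal set $Z$ of contact pairs such that any two of them satisfy $|z-z'|^2+|w-w'|^2\ge\eta$. Let $U'$ be the union of the corresponding balls.

We first verify (4). For any contact pair $(z,w)$, there is $(z',w')\in Z$ with $|z-z'|^2+|w-w'|^2<\eta$. By (5), $|z-w'|^2\le1/4+\eta$. So $z$ is within distance $\eta$ of $K'=B(w',1/2)$. Since $K'$ is convex and contains $B(0,1/4)$, it follows that $z\in(1+4\eta)K'$. Every point of $U$ lies on a segment from $0$ to $\partial U$, so (4) holds.

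It remains to bound $|Z|$. Choose at least $\eta^{-1/2}$ values $t\in[1/4,1/2]$, spaced $\sqrt\eta/4$ apart. Consider the points $(1-t)z+tw\in B(0,1)$ for all these $t$ and all $(z,w)\in Z$.

- Such a point has distance exactly $t/2$ from the complement of $U$. So points with different values of $t$ are at least $\sqrt\eta/8$ apart.
- For the same $t$ and different pairs, the inner product in (5) is nonnegative. So the squared distance is at least $(1-t)^2|z-z'|^2+t^2|w-w'|^2\ge\eta/16$.

A volume bound now gives $|Z|\,\eta^{-1/2}=O(\eta^{-d/2})$, that is, $|Z|=O(\eta^{-(d-1)/2})$. ∎

### A.2 Proof of Lemma 10

For a unit vector $v$, we define a petal $P_v$, and write its points as $z=(1+\eta)v+w$. Note that $(1+\eta)^2\le1+3\eta$.

In the ball case, let $P_v=B((3/4+\eta)v,\,1/4)$. Its points satisfy $\langle w,v\rangle\le-2|w|^2$, so
$$|z|^2\le(1+\eta)^2-3|w|^2.$$
Hence $P_v\subseteq B(0,1+\eta)$, and points of the tip have $|w|<\sqrt\eta$. The tip contains the cap $\langle w,v\rangle>-\eta$, which has volume $\Omega(\eta^{(d+1)/2})$.

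In the fat case, let $P_v$ be a cube with a vertex at $(1+\eta)v$, whose main diagonal points from there towards the origin and has length $1/(2\sqrt d)$. Its points satisfy $\langle w,v\rangle\le-|w|/\sqrt d$ and $|w|\le1/(2\sqrt d)$, so
$$|z|^2\le(1+\eta)^2-|w|/\sqrt d.$$
Hence $P_v\subseteq B(0,1+\eta)$, and points of the tip have $|w|<3\sqrt d\,\eta$. The tip contains all points of $P_v$ with $|w|<\eta$, which have volume $\Omega(\eta^d)$.

Let $b=1/2$ in the ball case and $b=1$ in the fat case, so that $\gamma=b(d-1)$. For small $\eta$, there is a set of $\Omega(\eta^{-\gamma})$ unit vectors that is closed under $v\mapsto-v$ and has pairwise distances greater than $6\sqrt d\,\eta^b$. The tips of the corresponding petals are disjoint. They are images of one another under orthogonal maps, and so have equal volume. Finally, $P_v$ lies in the open half-space $\langle z,v\rangle>0$. Thus $P_v$ and $P_{-v}$ are disjoint, which gives property 3. ∎

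### A.3 Proof of Lemma 14

We write points of the square as $(t,y)$ and put $p=rq$. We cover the left half of the square, and then add the mirror image of the construction.

**Construction.** Let $t_0\in[0,1/2]$. For $i\in[r]$, let $t_i$ be $t_0$ rounded up to a multiple of $2^{-i}/r$. These grids are nested, so $t_i$ determines $t_1,\dots,t_{i-1}$. Moreover, $t_i\le1/2$, and $t_i$ takes at most $r2^i$ values.

Write each $\nu\in[p]$ as $\nu=(i-1)q+j$ with $i\in[r]$ and $j\in[q]$, and call $i$ the *block* of $\nu$. Define
$$w_\nu=\Big(1+\frac1r\Big)^{i-1}2^{-\nu}\le3\cdot2^{-\nu},\qquad a_\nu(t)=1-\frac jq\,2^i\,(t-t_i).$$
For $\xi\in\{0,1\}^p$, let $y_\xi(t)=\sum_\nu\xi_\nu w_\nu a_\nu(t)$. This is an affine function of $t$. The *lane* of $(t_0,\xi)$ is the parallelogram
$$\big\{(t,y):\ \max(0,\,t_r-2^{-r})\le t\le1,\quad y_\xi(t)\le y\le y_\xi(t)+3\cdot2^{-p}\big\}.$$
It depends on $t_0$ only through $t_r$, so there are finitely many lanes. Each has area at least $\frac32 2^{-p}$.

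**The lanes cover almost everything.** Within a block, $a_\nu(t_0)$ is nondecreasing in $j$ and lies in $[1,1+1/r]$. Put $b_\nu=w_\nu a_\nu(t_0)$. Then $2^\nu b_\nu$ is nondecreasing in $\nu$ and lies in $[1,3]$. In particular, $2b_1\ge1$ and $b_\nu\le2b_{\nu+1}$.

Given $y_0\in[0,1]$, go through $\nu=1,\dots,p$ and subtract $b_\nu$ from the remainder whenever the result is nonnegative. By induction, the remainder lies in $[0,2b_\nu]$ before step $\nu$ and in $[0,b_\nu]$ after it. The final remainder is at most $3\cdot2^{-p}$. So $(t_0,y_0)$ lies in a lane.

The slope of every lane is at most
$$\sum_{i,j}3\cdot2^{-(i-1)q-j}\,2^i\,\frac jq=O(1/q)$$
in absolute value. We discard the lanes that leave the square. This uncovers only points within distance $O(1/q)$ of its top or bottom edge.

**The set $F$ is small.** Let $F$ consist, for every lane and every $i\in[r]$, of the part of the lane where $2^i(t-t_i)\in[2,6]$.

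Fix $i$, a value of $t_i$, and a value of $t$ with $\theta:=2^i(t-t_i)\in[2,6]$. We bound the vertical section at $t$ of the union of all lanes with this value of $t_i$. Let $j^*=\lfloor q/\theta\rfloor\le q/2$ and $\nu^*=(i-1)q+j^*$.

The sum of the first $\nu^*$ terms of $y_\xi(t)$ depends only on $\xi_1,\dots,\xi_{\nu^*}$, so it takes at most $2^{\nu^*}$ values. The remaining contributions are small.

- In block $i$, for $j>j^*$, we have $|a_\nu(t)|=|1-\theta j/q|\le6(j-j^*)/q$. These terms sum to $O(2^{-\nu^*}/q)$ in absolute value.
- In a block $i'>i$, we have $0\le t-t_{i'}\le7\cdot2^{-i}$, so $|a_\nu(t)|\le7\cdot2^{i'-i}$. The weights of that block sum to at most $3\cdot2^{-(i'-1)q}$. All later blocks together thus contribute $O(2^{-iq})$.
- The height of a lane is $3\cdot2^{-p}=O(2^{-iq})$.

Since $2^{-iq}\le2^{-\nu^*}2^{-q/2}=O(2^{-\nu^*}/q)$, the section lies in $2^{\nu^*}$ intervals of length $O(2^{-\nu^*}/q)$. Its total length is therefore $O(1/q)$.

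The variable $t$ ranges over an interval of length $4\cdot2^{-i}$. There are at most $r2^i$ values of $t_i$, and $r$ values of $i$. Hence $\operatorname{vol}F=O(r^2/q)$.

**Lanes lie mostly in $F$.** Consider a point of a lane with $t\ge t_r+3\cdot2^{-r}$. Since $t\le1$, there is an $i\in[r]$ with $2^i(t-t_r)\in[3,6]$. As $0\le t_i-t_r\le2^{-i}$, we get $2^i(t-t_i)\in[2,6]$. So the point lies in $F$. Each lane thus has area at most $12\cdot2^{-r}2^{-p}$ outside $F$, all of it in the range $t<t_r+3\cdot2^{-r}$.

Finally, cut each lane lengthwise into $\lfloor2^{-p}/A\rfloor$ congruent parallelograms. Each has area at least $3A/2$, and area at most $24\cdot2^{-r}A$ outside $F$. ∎
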